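# A Cube-Root Barrier for Private Online Learning of Nondecomposable Exp-Concave Objectives with Many Nodes and an Adaptive Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Liao and Li obtained $O(\sqrt T)$ regret for differentially private online learning in which each of $n$ nodes controls one coordinate and observes one partial derivative. Their test losses, least squares and logistic, are exp-concave, so one might hope for logarithmic regret. We show that, with many nodes and an adaptive environment, the exponent can be lowered to $1/3$ and no further. We assume that all messages together satisfy pure $\epsilon$-differential privacy, $\epsilon\le1$, and that the nodes share no secret. For mini-batch least-squares or logistic regression with a worst-case known design, the minimax regret is $\tilde\Theta((n^2T/\epsilon^2)^{1/3})$, provided that $\log T/\log\log T\lesssim n\le\epsilon T$ and the network delay is at most this rate. For general exp-concave losses, our bounds match in $T$ and $\epsilon$ up to logarithms in the same regime. For a known design, logarithmic regret is attainable only with a coefficient $(n/\epsilon)^{\Theta(n)}$. In contrast, $\mathrm{poly}(n,1/\epsilon,\log T)$ regret is possible on a fast network once privacy, nondecomposability or adaptivity is removed. The lower bound uses an ill-conditioned design to secret-share a label among the nodes.

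## 1 Introduction

In a nondecomposable online problem, every node chooses one coordinate of a common decision, and the network pays a loss that couples all coordinates. Cheng, Liao and Li [1] gave two private algorithms for this problem, DPSDA-C and DPSDA-PS, with regret $O(\sqrt T)$ for smooth convex losses. Linear losses show that this order is optimal for the whole class. However, both experiments in [1] use exp-concave losses, for which a single learner has regret $O(\log T)$. We ask how far the bound of [1] can be improved for such losses.

### 1.1 Related Works

**Distributed online learning:** The nondecomposable model comes from [2], [3]. In [3], the environment may use everything the network has produced, including its current decision. Logarithmic regret for exp-concave losses is due to Hazan, Agarwal and Kale [4]. A non-private, decomposable version is studied in [5].

**Private online learning:** A trusted learner attains polylogarithmic regret for regularized online least squares [6]. It pays only an additive privacy cost for oblivious linear losses [7]. The adaptive lower bounds of [8], [9] concern linear losses with a number of experts at least proportional to $T$. A term $T^{1/3}\epsilon^{-2/3}$ appears in [10], whose lower bound covers a restricted family of low-switching algorithms. Closest to our adversary is that of Cummings, Pennock and Wortman Vaughan [11], who show that an adaptive trader can profit from the noise of a private prediction market.

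**Multi-party privacy:** McGregor et al. [12] separated two-party from centralized privacy. Kairouz, Oh and Viswanath [13] used the product form of transcript probabilities to find optimal protocols when each party holds one bit, including protocols for parity. We use the same product form. Estimation rates for private regression on vertically partitioned data are studied in [14].

**Motivations:** Logarithmic regret relies on rescaling the gradient according to curvature. A trusted learner can rescale first and add noise afterwards. Separate nodes must protect their partial derivatives before combining them. To our knowledge, no earlier result shows that this difference forces polynomial regret.

### 1.2 Contributions

Theorem 1 is a lower bound for all private protocols with partial-derivative feedback and independent seeds, against an adaptive environment. It holds on every network and allows arbitrary interaction. Theorem 2 matches it up to logarithms for regression with a known design, in the range of Corollary 1, and also treats general exp-concave losses. Theorem 3 shows that, for known designs, the required number of nodes has the right order. Table 1 places these results beside three baselines obtained by standard methods.

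**Table 1.** Regret for regression with a known design on a complete network.

| Result | Private | Nondecomposable | Adaptive | Regret |
|---|---|---|---|---|
| Prop. 2(a) | no | yes | yes | $O(\log T)$ |
| Prop. 2(b) | yes | no | yes | $O((n/\epsilon)\log T)$ |
| Prop. 2(c) | yes | yes | no | $O((n/\epsilon)\log^{3/2}T)$ |
| Cor. 1, in its range | yes | yes | yes | $\tilde\Theta((n^2T/\epsilon^2)^{1/3})$ |

### 1.3 Organization and Notations

Section 2 gives the model and Section 3 the lower bound. Sections 4 and 5 give the algorithms. Proofs are in the appendices.

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. The Laplace law $\mathrm{Lap}(\lambda)$ has variance $2\lambda^2$. Throughout, $T\ge2$ and $0<\epsilon\le1$. Constants in $O(\cdot)$ are absolute, and $\tilde\Theta$ hides powers of $\log T$.

## 2 Preliminaries

### 2.1 Graph Theory

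The nodes communicate over a fixed sequence of digraphs. Our algorithms need only a known integer $\tau\ge1$ such that a value flooded from any node, starting in any round, reaches all nodes within $\tau$ rounds. For the $B$-strongly connected networks of [1], one may take $\tau=nB$, since each complete window of $B$ rounds informs a new node.

### 2.2 Problem Formulation

Let $\chi=[-1,1]$. Round $t\in[T]$ has four steps.

1. The nodes exchange messages.
2. Node $i$ chooses a decision $x_i(t)\in\chi$ and a query $y_i(t)\in\chi^n$.
3. The environment chooses a loss $f_t$.
4. Node $i$ observes $\partial_if_t(y_i(t))$ and nothing else about $f_t$.

This is the feedback used by DPSDA, without gradient noise. Each node acts measurably on its own seed, its feedback and the messages it has received. The seeds are independent. As in [1], performance is measured by the pseudo-regret
$$\bar{\mathcal R}_T=\sup_{v\in\chi^n}\mathbb E\sum_{t=1}^T\big[f_t(x(t))-f_t(v)\big].$$

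Let $\mathscr F$ be the class of differentiable convex functions on $\chi^n$ with $\|\nabla f\|_1\le2$. For $0<\alpha\le1/8$, let $\mathscr E_\alpha$ contain those $f\in\mathscr F$ for which $e^{-\alpha f}$ is concave.

**Motivating example.** Fix $\Phi\in C^2[-1,1]$ with $\Phi(0)=\Phi'(0)=0$ and $1/3\le\Phi''\le1$. A *design* is a matrix $A$ with rows $a_1^\top,\dots,a_N^\top$ satisfying $\|a_h\|_1\le1$. Let $\mathscr L(A)$ consist of the mini-batch losses
$$f(x)=\frac1N\sum_{h=1}^N\big[\Phi(a_h^\top x)-b_h\,a_h^\top x\big],\qquad b\in[-1,1]^N,$$
and let $\mathscr L$ be the union over all designs. Up to scaling and additive constants, $\Phi(z)=z^2/2$ gives least squares, and $\Phi(z)=2\log\cosh(z/2)$ with $b_h=\pm1$ gives logistic regression.

Put $H=A^\top A/N$, and let $M$ be the pseudoinverse of $H^{1/2}$. The residuals $\Phi'(a_h^\top x)-b_h$ lie in $[-2,2]$. The polar decomposition of $A^\top/\sqrt N$ therefore gives
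$$\nabla f=H^{1/2}M\nabla f,\qquad\|M\nabla f\|\le2,\qquad\nabla^2f\succeq H/3.\tag{1}$$
Hence $\nabla f\nabla f^\top\preceq12\nabla^2f$, and $\mathscr L\subset\mathscr E_{1/12}$. These losses are also $1$-smooth, so they meet the assumptions of [1].

### 2.3 Privacy Concern and Attack Model

As in [1], an eavesdropper reads the transcript $\Pi$ of all messages. The decisions themselves need not be private. An *adaptive* environment may use all messages and decisions so far, as in [3]. An *oblivious* environment fixes the losses in advance.

### 2.4 Differential Privacy

**Definition 1** ([15]). An algorithm is *$\epsilon$-private on a class* if
$$\mathbb P_F[\Pi\in E]\le e^\epsilon\,\mathbb P_{F'}[\Pi\in E]$$
for every event $E$ and all fixed loss sequences $F,F'$ from that class that differ in one round.

Thus $\epsilon$ is the budget for the whole horizon. Our lower bound assumes privacy only on $\mathscr L$. Our private algorithms provide it on all of $\mathscr F$.

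## 3 The Hard Instance and Regret Lower Bound

### 3.1 The Hard Instance

Fix $2\le m\le n-1$ and form $J=\lfloor n/(m+1)\rfloor$ groups. Group $j$ has a *head* $(j,0)$ and *share nodes* $(j,1),\dots,(j,m)$. The losses do not depend on any remaining coordinates.

Let $1/\delta$ be an integer greater than one, and put $W=\delta\mathbb Z\cap[-1,1]$. For $\rho\in\{\delta,1\}$, the design $A_\rho$ has two rows for each $(j,i)\in[J]\times[m]$:
$$(e_{ji}-e_{j0})/2\qquad\text{and}\qquad\rho\,e_{j0}/2,$$
where the $e$'s are unit vectors. Given $w\in W^{J\times m}$, label these rows $w_{ji}$ and $\bar w_j/\rho$, where $\bar w_j=\frac1m\sum_iw_{ji}$. The linear terms in $x_{j0}$ cancel, leaving
$$f^{\rho,w}(x)=\frac1{2mJ}\sum_{j,i}\Big[\Phi\Big(\frac{x_{ji}-x_{j0}}2\Big)+\Phi\Big(\frac{\rho x_{j0}}2\Big)-\frac{w_{ji}x_{ji}}2\Big].\tag{2}$$
At any query, the feedback of share node $(j,i)$ depends on $(\rho,w)$ only through $w_{ji}$. The feedback of a head depends only on $\rho$.

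Every $f^{1,w}$ belongs to $\mathscr L$. Call $w$ *admissible* if $|\bar w_j|\le\delta$ for all $j$. In that case $f^{\delta,w}\in\mathscr L(A_\delta)$.

In round $t$, the environment picks signals $s_j(t)\in\{-1,0,1\}$. It then draws independent masks $z_{ji}(t)$, uniform on $\{0,\delta,\dots,1-\delta\}$, and plays $f^{\delta,w(t)}$ with
$$w_{ji}(t)=\delta s_j(t)+z_{ji}(t)-z_{j,i+1}(t),\qquad z_{j,m+1}=z_{j1}.\tag{3}$$
These shares lie in $W$. They are admissible because $\bar w_j(t)=\delta s_j(t)$.

### 3.2 Differential Privacy Analysis

Fix an algorithm that is $\epsilon$-private on $\mathscr L$. We allow every node to hear every message. Each round may contain any fixed finite number of successive messages, with values in standard Borel spaces. Let $\omega$ collect the seeds of the nodes that are not share nodes, and put $\Xi=(\Pi,\omega)$. From now on $w$ denotes a sequence over all $T$ rounds, and $w_{ji}$ is the part belonging to node $(j,i)$.

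**Lemma 1.** There are a measure $\mu$ on pairs $(\pi,\omega)$ and a product of nonnegative functions $L(\pi;w)=\prod_{j,i}L_{ji}(\pi;w_{ji})$ with the following properties.

(a) On the fixed losses $f^{\delta,w(t)}$ with $w$ admissible, $\Xi$ has $\mu$-density $L(\pi;w)$.

(b) For $\mu$-almost every $(\pi,\omega)$, we have $L(\pi;w)\le e^\epsilon L(\pi;w')$ whenever $w,w'$ differ in one round, whether or not they are admissible.

*Proof.* See Appendix A.

Let $\bar L(\pi;s)$ be the average of $L(\pi;w)$ over the masks in (3). The next lemma shows that any protocol protects the signals far more strongly than it is required to.

**Lemma 2.** If $s,s'$ differ in one round, then $\mu$-almost everywhere
$$\bar L(\pi;s)\le e^{\epsilon'}\bar L(\pi;s'),\qquad\epsilon'=9\delta\epsilon+3(\epsilon/m)^m.$$

*Proof.* See Appendix B.

### 3.3 Pseudo-Regret Analysis

Take $K$ blocks of $\ell$ rounds with $\ell K\le T$, and set $\eta=2/(\ell\sqrt K)$. Draw independent uniform signs $\sigma_{kj}$. Starting from $p_j(1)=0$, in round $t$ of block $k$ set
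$$r_j(t)=\operatorname{sign}\big(p_j(t)-x_{j0}(t)\big),\quad s_j(t)=\frac{\sigma_{kj}+r_j(t)}2,\quad p_j(t+1)=p_j(t)-\eta r_j(t),\tag{4}$$
where $\operatorname{sign}(0)=1$. After the last block, set $s_j(t)=0$.

The term $r_j$ charges the head for leaving the slowly moving point $p_j$. It is a moving-target version of the trading attack in [11]. Privacy prevents $p_j$ from learning much about the current sign.

**Lemma 3.** Let $v_j=\operatorname{sign}(\sum_k\sigma_{kj})$. If $\ell\ge8$ and $\ell\epsilon'\le J/128$, then
$$\frac1J\,\mathbb E\sum_{t,j}s_j(t)\big(v_j-x_{j0}(t)\big)\ge\frac{\ell\sqrt K}{10}.$$

*Proof.* See Appendix C.

**Theorem 1.** Let $2\le m\le n-1$ and $J=\lfloor n/(m+1)\rfloor$. Suppose that
$$\Lambda:=\min\Big\{T,\ \big(J^2T/\epsilon^2\big)^{1/3},\ J(m/\epsilon)^m\Big\}\ge10^4.$$
There is a design $A$ with at most $2n$ rows for which the following holds on every network. Every algorithm that is $\epsilon$-private on $\mathscr L$, even one tailored to $A$, has
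$$\bar{\mathcal R}_T\ge10^{-8}\Lambda$$
against some adaptive environment with losses in $\mathscr L(A)$. The environment can be chosen to observe only the decisions, including the current one, or only the messages.

*Proof.* See Appendix D.

**Remark 1.** All labels in the proof are multiples of $\delta/m$. Repeating each row $2m/\delta$ times produces the same losses with labels $\pm1$. The theorem therefore covers ordinary logistic regression, with larger mini-batches.

## 4 The Basic Framework and Regret Bound

### 4.1 The Basic Framework: Block Newton

The framework, called BN, combines the updates of [4] with mini-batching. It handles delay by alternating two copies, as in [5], [16].

**Protocol 1 (BN).** Divide time into blocks of $\ell\ge\tau$ rounds. Run one copy of the following procedure on the odd blocks and another on the even blocks. Each copy numbers its own blocks $k=1,2,\dots$ and starts from $x_1=0$ and $V_0=I/n$.

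1. Throughout block $k$, all nodes query the vector $x_k$ and play their coordinates of it. Node $i$ learns coordinate $i$ of $g_k=\nabla F_k(x_k)$, where $F_k$ is the block's average loss.
2. While the other copy plays, the nodes flood randomized releases. From these they compute a common estimate $\hat g_k$, whose mean given the history through block $k$ is $g_k$.
3. They set $V_k=V_{k-1}+U_k$ for a common $U_k\succeq0$, and compute
$$x_{k+1}=\arg\min_{x\in\chi^n}\ \langle\hat g_k,x\rangle+\tfrac12\|x-x_k\|_{V_k}^2.$$

### 4.2 The Generic Regret Bound

**Proposition 1.** For each copy and each $v\in\chi^n$,
$$\sum_k\Big[\langle\hat g_k,x_k-v\rangle-\tfrac12\|x_k-v\|_{U_k}^2\Big]\le\frac12+\frac12\sum_k\|\hat g_k\|_{V_k^{-1}}^2.\tag{5}$$
For losses in $\mathscr L(A)$ and $U_k=H/3$,
$$\bar{\mathcal R}_T\le5\ell+\frac\ell2\sum\mathbb E\|\hat g_k\|_{V_k^{-1}}^2,\tag{6}$$
where the sum covers the complete blocks of both copies. If also $\hat g_k=H^{1/2}\hat\theta_k$ with $\mathbb E\|\hat\theta_k\|^2\le S$ and $S\ge1$, then $\bar{\mathcal R}_T=O(\ell S\log T)$.

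*Proof.* See Appendix E.

## 5 Two Algorithms and Their Analysis

### 5.1 BN-L: Laplace Releases

In BN-L, node $i$ releases $\hat g_{k,i}=g_{k,i}+\mathrm{Lap}(4/(\ell\epsilon))$.

**Theorem 2.** BN-L is $\epsilon$-private on $\mathscr F$. It has the following guarantees against adaptive environments.

(a) On $\mathscr E_\alpha$, with $U_k=\frac\alpha2\hat g_k\hat g_k^\top$ and $\ell=\tau+\lceil(T/\epsilon^2)^{1/3}\rceil$,
$$\bar{\mathcal R}_T=O\Big(\frac n\alpha\big(\tau+(T/\epsilon^2)^{1/3}\big)\log T\Big).$$

(b) On $\mathscr L(A)$ with $A$ known, $U_k=H/3$ and $\ell=\tau+\lceil(n^2T/\epsilon^2)^{1/3}\rceil$,
$$\bar{\mathcal R}_T=O\Big(\big(\tau+(n^2T/\epsilon^2)^{1/3}\big)\log T\Big).$$

*Proof.* See Appendix F.

Let $m_T$ be the least integer $m\ge2$ with $m^{3m}\ge T$. Thus $m_T\sim\log T/(3\log\log T)$.

**Corollary 1.** Suppose that $T\ge10^{12}$, $m_T<n\le\epsilon T$ and $\tau\le(n^2T/\epsilon^2)^{1/3}$. Let $\mathcal R^*$ be the minimax pseudo-regret for the worst known design, over algorithms that are $\epsilon$-private on $\mathscr L$ and adaptive environments. For absolute constants $c,C>0$,
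$$c\,m_T^{-2/3}\Big(\frac{n^2T}{\epsilon^2}\Big)^{1/3}\le\mathcal R^*\le C\Big(\frac{n^2T}{\epsilon^2}\Big)^{1/3}\log T.$$
The lower bound also holds for $\mathscr E_{1/12}$.

*Proof.* Take $m=m_T$ in Theorem 1. The middle term of $\Lambda$ is then the smallest, it is at least $10^4$, and $J\ge n/(3m_T)$. The upper bound is Theorem 2(b). ∎

### 5.2 BN-P: Phase Releases

The term $(m/\epsilon)^m$ in Theorem 1 reflects a real possibility. A small group can recover a shared signal by multiplying noisy phases, in the spirit of random Fourier features [17].

BN-P uses $\ell=2\tau$ and $U_k=H/3$. After block $k$, node 1 draws and floods two independent indices. The first, $j$, is uniform on $[n]$. The second, $\kappa\in\{1,-3,5,-7,\dots\}$, has probability $8/(\pi^2\kappa^2)$. Node $i$ then releases
$$\psi_i=\exp\big(\sqrt{-1}\,\pi\kappa M_{ji}g_{k,i}/4\big)+\zeta_i,$$
where $\zeta_i$ has independent $\mathrm{Lap}(3n/\epsilon)$ real and imaginary parts. All nodes set
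$$\hat\theta_k=2n\operatorname{Im}\Big(\prod_i\psi_i\Big)e_j,\qquad\hat g_k=H^{1/2}\hat\theta_k.$$

**Theorem 3.** BN-P is $\epsilon$-private on $\mathscr F$. On $\mathscr L(A)$ with $A$ known, it satisfies $\bar{\mathcal R}_T=O(\tau(7n/\epsilon)^{2n}\log T)$ against adaptive environments.

*Proof.* See Appendix G.

**Remark 2.** Take $m=n-1$ and $T=\lceil(m/\epsilon)^{3m}\rceil$ in Theorem 1. It follows that any bound $C(n,\epsilon)\log T$ valid for all designs and horizons needs $C(n,\epsilon)\ge(n/\epsilon)^{\Omega(n)}$ for large $n$. Conversely, for fixed $\epsilon$ and $\tau$, Theorem 3 beats $T^{1/3}$ when $n\le c\log T/\log\log T$ with $c<1/6$. The node threshold in Corollary 1 is thus asymptotically correct within a factor of two.

### 5.3 Comparison with Easier Settings

**Proposition 2.** On $\mathscr L(A)$ with $A$ known, the following pseudo-regrets are attainable.

(a) $O(\tau\log T)$, by a non-private distributed algorithm against adaptive environments.

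(b) $O((n/\epsilon)\log T)$, against adaptive environments, by one learner that sees full gradients and whose decisions are $\epsilon$-private on $\mathscr F$.

(c) $O(\tau\log T+(n/\epsilon)\log^{3/2}T)$, against oblivious environments, by a distributed algorithm that is $\epsilon$-private on $\mathscr F$.

*Proof.* See Appendix H.

For $\epsilon=\tau=1$ and $n=m_T+1$, all three bounds are polylogarithmic in $T$, while Corollary 1 gives $\Omega(T^{1/3})$.

## 6 Conclusion

For exp-concave losses, the exponent $1/2$ of [1] improves to $1/3$. No further improvement is possible against adaptive environments once there are about $\log T/\log\log T$ nodes. For general exp-concave losses, a gap of $n^{1/3}$ remains in the privacy term, apart from logarithms. We have not treated approximate privacy or lower bounds with one sample per round, and we have not optimized constants.

## Appendix A: Proof of Lemma 1

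Consider sequences $f^{\rho,w(t)}\in\mathscr L$ with the same $\rho$ in all rounds. Call $w_{ji}$ the *input* of share node $(j,i)$, and call $\rho$ the input of every other node. By (2), each message is a function of the earlier messages and its sender's seed and input.

Given any prefix of the transcript, the seeds are independent, and the law of each seed depends only on that prefix and its owner's input. This follows by induction, because conditioning a product measure on a function of one factor changes only that factor.

The next message therefore has a transition kernel that depends only on the prefix and its sender's input. Take the density of this kernel with respect to its average over the finitely many inputs. Multiplying the densities and grouping them by sender gives
$$\mathbb P_{\rho,w}(d\pi)=\beta_\rho(\pi)\prod_{j,i}L_{ji}(\pi;w_{ji})\,\nu(d\pi),$$
where $\nu$ does not depend on $(\rho,w)$. For $\rho=\delta$, the conditional law $Q(d\omega\mid\pi)$ of $\omega$ does not depend on $w$.

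For admissible $w$, applying privacy $T$ times gives $\mathbb P_{\delta,w}\le e^{T\epsilon}\mathbb P_{1,w}$. Thus $\{\beta_1=0\}$ is $\mathbb P_{\delta,w}$-null, and (a) holds with
$$\mu(d\pi,d\omega)=\mathbf 1\{\beta_1(\pi)>0\}\,\beta_\delta(\pi)\,\nu(d\pi)\,Q(d\omega\mid\pi).$$
For $\rho=1$, every $w$ gives losses in $\mathscr L$. Hence $\beta_1L(\cdot;w)\le e^\epsilon\beta_1L(\cdot;w')$ holds $\nu$-almost everywhere for each of the finitely many adjacent pairs. Dividing by $\beta_1$ proves (b). ∎

## Appendix B: Proof of Lemma 2

Fix $\pi$ satisfying Lemma 1(b). Let $t$ be the round in which $s,s'$ differ, and fix the masks of all other rounds. It suffices to prove the inequality for the average over the masks of round $t$.

As a function of $w(t)$, $L$ is either identically zero or everywhere positive. In the second case, write it as
$$C\prod_{j,i}\big(1+h_{ji}(w_{ji}(t))\big),\qquad\min_Wh_{ji}=0.$$
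Put $c_{ji}=\max_Wh_{ji}$ and $\epsilon_j=\sum_i\log(1+c_{ji})$. The factors can be maximized and minimized separately, so Lemma 1(b) gives $\sum_j\epsilon_j\le\epsilon$.

Fix a group, and omit $j$ and $t$ from its variables. For a signal $a\in\{-1,0,1\}$, let
$$G(a)=\mathbb E_z\prod_{i=1}^m(1+h_i(w_i))=\sum_{S\subseteq[m]}\mathbb E_z\prod_{i\in S}h_i(w_i)\ \ge1.$$
Write $c_S=\prod_{i\in S}c_i$. Let $\Delta_S$ be the total variation distance between the laws of $(w_i)_{i\in S}$ under signals $a$ and $a'$. Then
$$|G(a)-G(a')|\le\sum_Sc_S\Delta_S.$$

Suppose that $S\ne[m]$. Let $d_i$ be the number of forward cyclic steps from $i$ to the first index outside $S$, with $d_i=0$ for $i\notin S$. Then $d_i-d_{i+1}=1$ for $i\in S$, and $\sum_id_i\le|S|(|S|+1)/2$. Replacing $a$ by $a'$ and each $z_i$ by $z_i+\delta(a-a')d_i$ leaves $(w_i)_{i\in S}$ unchanged. Shifting one mask by $q$ grid points changes its law by at most $\delta|q|$ in total variation. Since $|a-a'|\le2$,
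$$\Delta_S\le\delta|S|(|S|+1).$$

Put $u_i=c_i/(1+c_i)$, so that $\sum_iu_i\le\epsilon_j\le1$. The polynomial $P(x)=\prod_i(1+c_ix)$ satisfies $P(1)=e^{\epsilon_j}\le3$, $P'(1)\le3\epsilon_j$ and $P''(1)\le3\epsilon_j^2$. Hence
$$\sum_Sc_S|S|(|S|+1)=P''(1)+2P'(1)\le9\epsilon_j.$$
For $S=[m]$, use $\Delta_S\le1$ and the arithmetic-geometric mean inequality:
$$c_{[m]}=P(1)\prod_iu_i\le3(\epsilon_j/m)^m.$$
As $G(a')\ge1$, we obtain
$$G(a)/G(a')\le1+9\delta\epsilon_j+3(\epsilon_j/m)^m.$$
Different groups have independent masks, so these ratios multiply. Their product is at most $e^{\epsilon'}$ because $\sum_j\epsilon_j\le\epsilon$. ∎

## Appendix C: Proof of Lemma 3

**The law of the adaptive run.** The heads' decisions are causal functions of $\Xi$. So are $p_j(t)$ and $r_j(t)$. Write $s(\xi,\sigma)$ for the signals that (4) assigns to $\xi=(\pi,\omega)$.

Fix $\sigma$ and the masks, and let $w(\xi)$ be the resulting shares. Fix also all seeds and an admissible sequence $w$. By induction on rounds, the adaptive run produces $w$ exactly when the run on the fixed sequence $w$ satisfies $w(\Xi)=w$. In that case the two runs coincide.

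Summing Lemma 1(a) over the finitely many $w$ shows that $\Xi$ has density $L(\pi;w(\xi))$ in the adaptive run. Since $s(\xi,\sigma)$ does not involve the masks, the density of $\Xi$ given only $\sigma$ is $\bar L(\pi;s(\xi,\sigma))$.

**Information about one block.** For fixed $\xi$, changing the vector $\sigma_k$ changes $s(\xi,\sigma)$ in at most $\ell$ rounds. By Lemma 2 and Bayes' rule, each value of $\sigma_k$ has posterior probability at most $e^{\ell\epsilon'}2^{-J}$. For $u_k=\mathbb E[\sigma_k\mid\Xi]$, Jensen's inequality gives
$$\|u_k\|^2\le\log\mathbb E\big[e^{\langle u_k,\sigma_k\rangle}\mid\Xi\big]\le\ell\epsilon'+\sum_j\log\cosh u_{kj}\le\ell\epsilon'+\tfrac12\|u_k\|^2.$$
Therefore
$$\|u_k\|_1/J\le\sqrt{2\ell\epsilon'/J}\le1/8.\tag{7}$$

**The regret of the heads.** Omit $j$, and let sums run over $t\le\ell K$. Since $r(p-x_0)=|p-x_0|$, we have $(\sigma_k+r)(p-x_0)\ge0$. Thus, in block $k$,
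$$2s(t)(v-x_0(t))\ge\sigma_kv+r(t)(v-p(t))-\sigma_kp(t).\tag{8}$$

The first term sums to $\ell|\sum_k\sigma_k|$. Its expectation is at least $\ell\sqrt{K/2}$ by Khinchin's inequality [18].

For the second term, (4) gives
$$(p(t+1)-v)^2=(p(t)-v)^2+2\eta r(t)(v-p(t))+\eta^2.$$
Its sum is therefore at least $-1/(2\eta)-\eta\ell K/2$.

For the third term, let $t_k$ be the first round of block $k$. The value $p(t_k)$ is independent of $\sigma_k$. The difference $p(t)-p(t_k)$ is a function of $\Xi$ of magnitude at most $\eta(t-t_k)$. Hence
$$\mathbb E[\sigma_{kj}p_j(t)]\le\eta(t-t_k)\,\mathbb E|u_{kj}|.$$
By (7), the sum over $t$, averaged over $j$, is at most $\eta\ell^2K/16$.

With $\eta=2/(\ell\sqrt K)$, the expected sum of (8), averaged over $j$, is at least
$$\ell\sqrt K\Big(\frac1{\sqrt2}-\frac14-\frac1\ell-\frac18\Big)\ge\frac{\ell\sqrt K}5.\qquad∎$$

## Appendix D: Proof of Theorem 1

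Choose
$$\ell=\lfloor\Lambda/1000\rfloor,\qquad K=\big\lfloor\sqrt{T/\ell}\big\rfloor^2,\qquad\delta=\frac1{320\sqrt K},\qquad A=A_\delta.$$
Then $\ell\ge10$, $\ell K\le T\le4\ell K$ and $\delta\le\sqrt{\ell/T}/160$. The definition of $\Lambda$ gives
$$\ell\epsilon'\le\frac{\epsilon\ell^{3/2}}{\sqrt T}+3\ell\Big(\frac\epsilon m\Big)^m\le\frac J{1000}+\frac{3J}{1000}\le\frac J{128},$$
so Lemma 3 applies.

Let $v^\sigma\in\chi^n$ equal $v_j$ on every coordinate of group $j$, and zero elsewhere. With $d_{ji}=(x_{ji}-x_{j0})/2$, in each round
$$f_t(x)-f_t(v^\sigma)=\frac1{2mJ}\sum_{j,i}\Big[\Phi(d_{ji})-w_{ji}d_{ji}+\Phi\Big(\frac{\delta x_{j0}}2\Big)-\Phi\Big(\frac{\delta v_j}2\Big)+\frac\delta2s_j(v_j-x_{j0})\Big].$$
The masks of round $t$ are independent of $(x(t),s(t))$, so $\mathbb E[w_{ji}d_{ji}]=\delta\,\mathbb E[s_jd_{ji}]$. Moreover,
$$\Phi(d)-\delta|d|\ge d^2/6-\delta|d|\ge-3\delta^2/2,$$
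and $0\le\Phi(\delta u/2)\le\delta^2/8$ for $|u|\le1$. Summing over rounds and applying Lemma 3,
$$\mathbb E\sum_t\big[f_t(x(t))-f_t(v^\sigma)\big]\ge\frac{\delta\ell\sqrt K}{40}-\delta^2T\ge\frac\ell{12800}-\frac\ell{25600}\ge10^{-8}\Lambda.$$
Some fixed value of $\sigma$ attains at least this average. For that environment, $v^\sigma$ is a deterministic comparator, so the bound holds for the pseudo-regret. This environment observes only the heads' decisions.

For an environment that observes only messages, let $\Pi_t$ be the transcript before the decisions of round $t$. Let $Q_t(d\omega\mid\Pi_t)$ be the conditional law from Appendix A for this prefix. In (4), replace $x_{j0}(t)$ by its mean $\tilde x_{j0}(t)$ under $Q_t$. Lemma 3 then holds for $\tilde x_{j0}$ with the same proof.

Given $\sigma$ and the masks, the shares now depend on $\Xi$ only through the messages. The density formula in Appendix C, applied to the prefix, shows that $\omega$ still has law $Q_t$ given $\Pi_t$, $\sigma$ and the masks. Hence $\mathbb E[s_j(t)x_{j0}(t)]=\mathbb E[s_j(t)\tilde x_{j0}(t)]$, and the calculation above is unchanged. ∎

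## Appendix E: Proof of Proposition 1

The optimality condition for $x_{k+1}$ and Young's inequality give
$$\langle\hat g_k,x_k-v\rangle\le\tfrac12\|x_k-v\|_{V_k}^2-\tfrac12\|x_{k+1}-v\|_{V_k}^2+\tfrac12\|\hat g_k\|_{V_k^{-1}}^2.$$
Summing and using $\|v\|_{V_0}^2\le1$ proves (5).

On $\mathscr L(A)$, (1) gives
$$F_k(x_k)-F_k(v)\le\langle g_k,x_k-v\rangle-\tfrac16\|x_k-v\|_H^2.$$
For fixed $v$, conditional unbiasedness lets us replace $g_k$ by $\hat g_k$ in expectation. Multiply (5) by $\ell$ and add the two copies. An incomplete final block costs at most $4\ell$, which proves (6).

Finally, $V_k=I/n+kH/3$ implies $\|H^{1/2}\theta\|_{V_k^{-1}}^2\le3\|\theta\|^2/k$. This gives the last claim. ∎

## Appendix F: Proof of Theorem 2

**Privacy.** Given the earlier releases, the query in each block is fixed. Changing one loss changes one vector $g_k$ by at most $4/\ell$ in $1$-norm. With Laplace scale $\lambda=4/(\ell\epsilon)$, the conditional density of that release changes by a factor of at most $e^\epsilon$. All other conditional densities are unchanged. The transcript is a function of the releases.

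**Part (a).** We may assume $n\le T$, since the regret never exceeds $4T$. The function $e^{-\alpha F_k}$ is a geometric mean of positive concave functions, so it is concave. Put $r_k=\langle g_k,x_k-v\rangle$. Since $|\alpha r_k|\le1/2$,
$$F_k(x_k)-F_k(v)\le\alpha^{-1}\log(1+\alpha r_k)\le r_k-\alpha r_k^2/4.$$
Also $\mathbb E\langle\hat g_k,x_k-v\rangle^2\le\mathbb Er_k^2+8n\lambda^2$. A copy has $K\le T/\ell$ complete blocks, and the choice of $\ell$ gives $K\lambda^2\le16$. By (5),
$$\mathbb E\sum_k[F_k(x_k)-F_k(v)]\le\frac12+32\alpha n+\frac12\mathbb E\sum_k\|\hat g_k\|_{V_k^{-1}}^2.$$
As in [4], the matrix determinant lemma gives
$$\frac\alpha2\|\hat g_k\|_{V_k^{-1}}^2=1-\frac{\det V_{k-1}}{\det V_k}\le\log\frac{\det V_k}{\det V_{k-1}}.$$
These logarithms sum to at most $n\log(1+\sum_k\|\hat g_k\|^2)$. Since $\mathbb E\sum_k\|\hat g_k\|^2\le4T+32n\le36T$, Jensen's inequality bounds the copy's expected sum by $O((n/\alpha)\log T)$. Multiply by $2\ell$ and add $4\ell$.

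**Part (b).** Here $V_k$ is deterministic and $V_k\succeq I/n$. By (1),
$$\mathbb E\|\hat g_k\|_{V_k^{-1}}^2\le12/k+2n^2\lambda^2.$$
The second terms sum to at most $32n^2T/(\ell^3\epsilon^2)\le32$. Now apply (6). ∎

## Appendix G: Proof of Theorem 3

The indices $(j,\kappa)$ are independent of the data. Two points on the unit circle have $1$-norm distance less than $3$. The $n$ phases of a block thus have sensitivity at most $3n$, and privacy follows as in Appendix F.

The Fourier series of the triangle wave states that
$$\mathbb E_\kappa\sin(\pi\kappa u/2)=u\qquad(|u|\le1).$$
Let $\theta=Mg_k$, so $\|\theta\|\le2$ by (1). The noises are independent and centered. Given $(j,\kappa)$ and the history, $\operatorname{Im}\prod_i\psi_i$ therefore has mean $\sin(\pi\kappa\theta_j/4)$. The indices are drawn after the block ends, so $\hat\theta_k$ has conditional mean $\theta$, and $\hat g_k$ has conditional mean $g_k$. Furthermore,
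$$\mathbb E\|\hat\theta_k\|^2\le4n^2\big(1+36n^2/\epsilon^2\big)^n=O\big((7n/\epsilon)^{2n}\big).$$
The two floods fit in one block, so Proposition 1 applies. ∎

## Appendix H: Proof of Proposition 2

(a) Apply Proposition 1 with $\ell=\tau$ and $\hat\theta_k=Mg_k$.

(b) Take $\ell=\lceil n/\epsilon\rceil$. Project each $M\nabla f_t(x_k)$ onto the Euclidean ball of radius $2$, which changes nothing on $\mathscr L(A)$. The block average has $1$-norm sensitivity at most $4\sqrt n/\ell$. Form $\hat\theta_k$ by adding $\mathrm{Lap}(4\sqrt n/(\ell\epsilon))$ to each coordinate. This is $\epsilon$-private and $\mathbb E\|\hat\theta_k\|^2\le36$. Apply Proposition 1.

(c) We follow [6], [7]. On $\mathscr L(A)$, we have $f_t(x)=f^0(x)+\langle\nabla f_t(0),x\rangle$, where $f^0$ is the known loss with zero labels. The nodes query $0$ and run the tree mechanism [19] with $h=1+\lfloor\log_2T\rfloor$ levels. That is, each node adds $\mathrm{Lap}(4h/\epsilon)$ to its sum over each dyadic interval and assembles prefix sums from these. This is $\epsilon$-private on $\mathscr F$.

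Each node pads every prefix sum to exactly $h$ noise terms and floods it. The error vectors then share the law of one vector $Z$, with $\mathbb E\|Z\|_1=O(nh^{3/2}/\epsilon)$.

In round $t>\tau+1$, the nodes play the least-norm minimizer of the noisy cumulative loss through round $t-\tau-1$. Earlier rounds cost $O(\tau)$. Because the losses are fixed, replacing all errors by the same $Z$ preserves the expected loss.

Let $X_s$ be the least-norm minimizer of $\sum_{t\le s}f_t+\langle Z,\cdot\rangle$ over $\chi^n$. Induction on $T$ gives
$$\langle Z,X_0\rangle+\sum_tf_t(X_t)\le\langle Z,v\rangle+\sum_tf_t(v).$$
The points $X_t$ thus have regret at most $2\|Z\|_1$. By optimality and (1),
$$\frac s6\|X_s-X_{s-1}\|_H^2\le f_s(X_{s-1})-f_s(X_s)\le2\|X_s-X_{s-1}\|_H.$$
Hence $\|X_s-X_{s-1}\|_H\le12/s$. Playing $X_{t-\tau-1}$ in place of $X_t$ costs at most $24(\tau+1)(1+\log T)$ in total, which proves the claim. ∎
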